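# LEAST SQUARES IN CONCURRENT REGRESSION MODELS WITH MORE COVARIATES THAN CURVES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the projection least squares estimator of the $K$ coefficient functions of a concurrent regression model, computed from $N$ continuously observed curves, when $K$ exceeds $N$. The explanatory processes are stationary, periodic and Gaussian, with regularity $\alpha$. No sparsity is assumed and no penalty is used. The estimator is shown to exist for all $N$ and $K$. If the coefficients and the noise are smoother than the explanatory processes, and $K/N$ and the projection space are large enough, its risk, summed over the $K$ functions, is at most of order $N/K$. This holds even for a noise that depends on the covariates. Thus, with a single curve, the risk tends to zero as covariates are added. For independent noise, we give an exact equivalent of the variance, uniformly over the noise distribution. It equals $(2\alpha+1)\sigma^2N/K$ for a smooth noise, has an explicit positive limit for a noise of regularity $\alpha$, and diverges for a rougher one.

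*Keywords and phrases:* Concurrent regression. Double descent. Functional data. High dimension. Projection estimator. Random Toeplitz matrices.

## 1. INTRODUCTION

A least squares estimator is expected to get worse when regressors are added, and to break down once they outnumber the individuals. This paper shows that the opposite can happen when each individual provides a whole curve. The model is

$$
Y_i(t)=\sum_{j=1}^K b_j(t)X_{i,j}(t)+\eta_i(t),\qquad t\in[0,1],\quad i=1,\dots,N. \tag{1}
$$

The paths of $Y_i$ and $\mathbf X_i=(X_{i,1},\dots,X_{i,K})^T$ are observed, $\eta_i$ is a noise, and $\mathbf b=(b_1,\dots,b_K)^T$ is deterministic and unknown.

This is the *concurrent regression model* of Ramsay and Silverman (2005), [17]. Brunel, Comte and Duval (2024), [3], estimate $\mathbf b$ by least squares on finite-dimensional spaces, for $K$ fixed and small compared with $N$. They stress that there is no curse of dimensionality, in the sense that $K$ does not enter the exponent of their rate. It does enter the constants: in the setting below, their variance term is close to $\sigma^2K/N$, where $\sigma^2=\mathbb E\int\eta_1^2$.

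When $K>N$, the matrix $\Gamma_N(t)=N^{-1}\sum_i\mathbf X_i(t)\mathbf X_i(t)^T$ is singular for every $t$. The identifiability assumption of [3] then fails, and the trimmed estimator studied there is identically zero. However, computing the estimator only requires the inversion of an integrated Gram matrix $\widehat\Psi_m$, which need not be singular. This leads to our question: *what does the untrimmed estimator do when $K$ grows beyond $N$?* We prove that its risk has a peak at $K=N$ and that, for a smooth noise, the ratio $K/N$ is then replaced by its inverse.

Concurrent models with many covariates are usually handled by variable selection, see Ghosal and Maity (2022), [8]. In ordinary linear regression, the variance of the minimum norm interpolator decreases beyond $K=N$, see Hastie *et al.* (2022), [9]. For an isotropic design, however, its squared bias tends to $\|\mathbf b\|^2$. No such bias occurs here. The regression of one Brownian path on many independent ones goes back to Phillips (1998), [15], who studied the fitted path. Datta and Stein (2025), [7], show that constant slopes can be recovered from one path by differencing, when the covariate is not much smoother than the noise. Our estimator uses no differencing and no knowledge of regularities.

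The results nearest to ours concern constant coefficients. Atanasov *et al.* (2024), [1], compute the risk of ridge regression in the proportional regime, for a Gaussian design with separable covariance and a correlated noise. Their formula formally gives the case of constant functions in our Theorem 2. Related results are due to Moniri and Hassani (2024), [14], for separable designs, and to Lahiry and Tieplova (2026), [12], for independent columns. Dimension-free formulas for i.i.d. vectors are proved by Cheng and Montanari (2024), [5], and Cheng (2026), [4].

When each $b_j$ is expanded on $m$ basis functions, the design has none of these structures. The $m$ columns attached to one covariate are shifts of a single random Fourier sequence. Moreover, controlling the bias may require $m$ to be much larger than the number $K$ of independent blocks. We know of no earlier risk formula for such a design.

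Our contributions are the following.

1. The matrix $\widehat\Psi_m$ is almost surely invertible for all $N,K,m$. We find the order of its smallest eigenvalue when $K\ge4N$ and $\log m\le K$.
2. We prove a non-asymptotic error bound which holds simultaneously for all noise paths, and so requires no exogeneity. It yields the rate $N/K$.
3. For independent noise, we obtain an exact equivalent of the variance, with $m$ allowed to grow faster than any power of $K$.
4. We deduce that the regularity of the covariates is the exact threshold that the regularity of the noise must exceed for the risk to vanish.

Section 2 defines the estimator, states the assumptions and establishes existence. The risk is studied in Section 3. Section 4 deals with the choice of $m$. Proofs are gathered in Section 5.

**Notation.** We identify $[0,1]$ with the circle and write $\mathbb L^2=\mathbb L^2([0,1])$, $e_k(t)=e^{2\mathrm i\pi kt}$ and $\widehat f(k)=\langle f,e_k\rangle$. Hilbert norms are denoted by $\|\cdot\|$, and operator and Hilbert–Schmidt norms by $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. For a real random variable, $\|U\|_p=(\mathbb E|U|^p)^{1/p}$. The order on self-adjoint operators is written $\preceq$. As in [3], for $\mathbf h\in(\mathbb L^2)^K$,

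$$
\|\mathbf h\|_N^2=\frac1N\sum_{i=1}^N\|\mathbf h^T\mathbf X_i\|^2,\qquad \|\mathbf h\|_\Gamma^2=\mathbb E\|\mathbf h\|_N^2 .
$$

The second quantity, taken at the estimation error, is the excess prediction error on a new curve. It is not divided by $K$. Unless otherwise stated, positive constants $c,C,C_0,\dots$ depend only on the sequence $(\lambda_k)$ introduced below.

## 2. DEFINITION OF THE ESTIMATOR AND ASSUMPTIONS

**2.1. Projection estimator.** Let $m=2M+1$, and let $S_m$ be the space of trigonometric polynomials of degree at most $M$. We consider the estimator of [3], with equal dimensions and without trimming:

$$
\widehat{\mathbf b}_m=\arg\min_{\mathbf h\in S_m^K}\ \sum_{i=1}^N\|Y_i-\mathbf h^T\mathbf X_i\|^2 . \tag{2}
$$

We denote by $\mathbf b_m$ the orthogonal projection of $\mathbf b\in(\mathbb L^2)^K$ on $S_m^K$. The number of fitted parameters per curve is

$$
n=Km/N .
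$$

**2.2. Explanatory processes.** The following assumption is in force throughout.

$(\mathcal A_X)$ We have $\mathbf X_i=\Gamma^{1/2}\mathbf Z_i$, where $\Gamma$ is a positive definite $K\times K$ matrix. The $Z_{i,j}$ are i.i.d. centered continuous Gaussian processes with covariance $\sum_{k\in\mathbb Z}\lambda_ke_k(t-u)$, where

$$
\lambda_k=\lambda_{-k}>0,\qquad \sum_k\lambda_k=1,\qquad \lambda_k\sim c_X|k|^{-a}\ \text{ as }|k|\to\infty,\qquad a=2\alpha+1>1 .
$$

**Comments on $(\mathcal A_X)$.**

- This is the circular setting of Comte and Johannes (2010), [6]. The paths are Hölder of every order smaller than $\alpha$.
- The matrix $\Gamma$ is unknown, and its condition number is arbitrary.
- Periodic Matérn processes, with $\lambda_k\propto(\vartheta^2+4\pi^2k^2)^{-\alpha-1/2}$, are examples. The case $\alpha=1/2$ is the periodic Ornstein–Uhlenbeck process, which belongs to the class of continuous processes considered in [3].

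**2.3. Existence of the estimator.** Let $\widehat\Psi_m$ and $\Psi_m$ be the Gram matrices of $\|\cdot\|_N$ and $\|\cdot\|_\Gamma$ on $S_m^K$. The smallest eigenvalue of $\Psi_m^{-1/2}\widehat\Psi_m\Psi_m^{-1/2}$ is

$$
\varrho_m=\min\{\|\mathbf h\|_N^2:\ \mathbf h\in S_m^K,\ \|\mathbf h\|_\Gamma=1\}.
$$

**Proposition 1.** *Let $\bar n=m\,(1+(K+\log m)/N)$. For all $N,K,m$ and all $u\ge1$,*

$$
\mathbb P\big(\varrho_m<c\,(u\bar n)^{-2\alpha}\big)\le e^{-uK}.
$$

*Hence (2) has a.s. a unique solution, and $\|\varrho_m^{-1}\|_p\le C_p\,\bar n^{2\alpha}$ for every $p\ge1$. Conversely, if $K\ge4N$, then $\mathbb E\varrho_m\le Cn^{-2\alpha}$.*

The equivalence of $\|\cdot\|_N$ and $\|\cdot\|_\Gamma$, on which the analysis in [3] relies, is therefore lost when $K/N$ is large.

**2.4. Additional assumptions.** The next two conditions are not needed for Theorem 1.

$(\mathcal A_\eta)$ The $\eta_i$ are i.i.d., centered, independent of the explanatory processes, and $0<\sigma^2=\mathbb E\|\eta_1\|^2<\infty$. We then set $\mu_k=\mathbb E|\widehat\eta_1(k)|^2$, so that $\sum_k\mu_k=\sigma^2$.

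$(\mathcal A_m)$ $K\to\infty$, and $N=N(K)$, $m=m(K)$ satisfy $(N/K)\log^p(Km)\to0$ for every $p$.

In $(\mathcal A_\eta)$, the noise need not be Gaussian, stationary or periodic. Assumption $(\mathcal A_m)$ holds, for instance, if $N\le K^{1-\epsilon}$ and $\log m$ is bounded by a power of $\log K$. The value $N=1$ is allowed.

## 3. STUDY OF THE RISK

**3.1. A bound valid for every noise.** Define

$$
\|f\|_w^2=\sum_kw_k|\widehat f(k)|^2,\qquad w_k=\begin{cases}1&\text{if }|k|\le m/4,\\ (|k|\wedge n)^a/m&\text{if }|k|>m/4.\end{cases}
$$

**Theorem 1.** *There are constants $C_0,C$ with the following property. If $K\ge C_0(N+\log m)$, there is a random variable $\Xi$, depending only on the explanatory processes, with $\mathbb E\,\Xi^2\le C$. Almost surely, for all $\mathbf b\in(\mathbb L^2)^K$ and all $\eta_1,\dots,\eta_N\in\mathbb L^2$,*

$$
\|\widehat{\mathbf b}_m-\mathbf b\|_\Gamma^2\le\|\mathbf b-\mathbf b_m\|_\Gamma^2+\Xi\,\Big(n^{2\alpha}\|\mathbf b-\mathbf b_m\|_N^2+\frac1K\sum_{i=1}^N\|\eta_i\|_w^2\Big). \tag{3}
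$$

For smooth noise paths and large $m$, $\|\eta_i\|_w$ is close to $\|\eta_i\|$. The last term is then of order $N/K$.

The noise in (3) may be a function of the covariates. For example, it may contain an omitted effect $\int\vartheta(t,u)^T\mathbf X_i(u)\,du$, with $\vartheta$ smooth and periodic in $t$. For fixed $K$ and $N\to\infty$, omitted effects generally make concurrent least squares inconsistent, as Kneip *et al.* (2026), [10], point out for historical effects. By (3), an omitted effect of bounded smooth norm becomes harmless when $K/N\to\infty$.

**3.2. Exact equivalent of the variance.** Set

$$
\ell_k=\sum_{|l|\le M}\lambda_{k-l},\qquad I_a=\int_{\mathbb R}\frac{dy}{1+|y|^a}=\frac{2\pi}{a\sin(\pi/a)},\qquad \kappa=c_X\,m\,(I_a/n)^a .
$$

**Theorem 2.** *Under $(\mathcal A_\eta)$, we have $\mathbb E\|\widehat{\mathbf b}_m-\mathbf b\|_\Gamma^2=\mathcal B_m+V_m$, where $V_m$ does not depend on $\mathbf b$ or $\Gamma$, and*

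$$
\|\mathbf b-\mathbf b_m\|_\Gamma^2\le\mathcal B_m\le C\bar n^{2\alpha}\|\mathbf b-\mathbf b_m\|_\Gamma^2 . \tag{4}
$$

*If moreover $(\mathcal A_m)$ holds, then, uniformly over the distribution of the noise,*

$$
V_m=(1+o(1))\,(2\alpha+1)\,\frac NK\sum_{k\in\mathbb Z}\frac{\mu_k\ell_k}{(\ell_k+\kappa)^2}. \tag{5}
$$

For comparison, the variance term $\mathrm{Tr}(\Psi_m^{-1}\Theta_m)/N$ of [3] is here equal to $(K/N)\sum_k\mu_k\ell_k$, which tends to $\sigma^2K/N$ as $m\to\infty$. (The lower bound in [3] assumes a noise covariance with bounded inverse. This is incompatible with $\sigma^2<\infty$, so that bound does not apply.)

Formula (5) has the following informal reading. With $Km$ parameters, the fit interpolates about $n$ Fourier coefficients of each curve. On these frequencies it behaves like an overparametrized regression, whose variance is of order $N/K$. The higher frequencies select one interpolator by acting as a ridge penalty. This penalty is centered at the true $\mathbf b$ rather than at zero, so it creates no shrinkage bias. The factor $a=2\alpha+1$ is the analogue of the overfitting factor found for power law spectra by Mallinar *et al.* (2022), [13].

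**Corollary 1.** *Assume $(\mathcal A_\eta)$ with a fixed noise distribution, $(\mathcal A_m)$, and $m\to\infty$.*

*(i) If $\sum_k|k|^{2\beta}\mu_k<\infty$ for some $\beta\in(\alpha,\alpha+1/2]$, then*

$$
V_m=(1+o(1))(2\alpha+1)\sigma^2\frac NK+O\big(n^{-2(\beta-\alpha)}\big).
$$

*(ii) If $\mu_k\sim c_\eta|k|^{-2\beta-1}$ with $c_\eta>0$ and $0<\beta<\alpha+1/2$, then*

$$
V_m\sim(2\alpha+1)\sigma^2\frac NK+\frac{c_\eta}{c_X}\,\frac{2\beta\sin(\pi/a)}{\sin(2\pi\beta/a)}\Big(\frac n{I_a}\Big)^{2(\alpha-\beta)} .
$$

*In particular, $V_m$ tends to $0$ if $\beta>\alpha$, to $2\alpha c_\eta/c_X$ if $\beta=\alpha$, and to $+\infty$ if $\beta<\alpha$.*

For example, if the noise and the $Z_{i,j}$ are periodic Ornstein–Uhlenbeck processes with the same law, the total variance of the $K$ estimated functions tends to $1$.

**3.3. The peak at $K=N$.** The two regimes $K/N$ and $N/K$ are separated by a singularity.

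**Proposition 2.** *Under $(\mathcal A_\eta)$, for fixed $N$ and $K$,*

$$
\liminf_{m\to\infty}V_m\ge\sigma^2\,\frac{N\wedge K}{(|K-N|-1)_+}.
$$

*In particular, $V_m\to\infty$ when $|K-N|\le1$, however smooth the noise is.*

## 4. CHOICE OF THE DIMENSION

Suppose that, for some $s>\alpha$ and all $m$,

$$
\|\mathbf b-\mathbf b_m\|_\Gamma^2\le KL^2m^{-2s}. \tag{6}
$$

This holds if $\|\Gamma\|_{\rm op}\le1$ and every $b_j$ belongs to the class $W(s,L)$ of [3] for the trigonometric basis. All $K$ coefficients may be of order one.

**Corollary 2.** *Assume (6). Let the noise depend on the explanatory processes in any way, and suppose that, for some $\beta\in(\alpha,\alpha+1/2]$ and all $i$,*

$$
\Big\|\sum_k(1+|k|)^{2\beta}|\widehat\eta_i(k)|^2\Big\|_2\le L_\eta^2 .
$$

*Set $r=\max\{\frac1{2(\beta-\alpha)},\frac{1+\alpha}{s-\alpha}\}$. If $m\ge K^r$ and $K\ge C_0(N+\log m)$, then*

$$
\mathbb E\|\widehat{\mathbf b}_m-\mathbf b\|_\Gamma^2\le C\,(L^2+L_\eta^2)\,\frac NK .
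$$

The admissible dimensions range from a power of $K$ to an exponential of $K$, so no model selection is needed. Take for $m$ an odd integer nearest to $\exp(\log^2K)$, a choice which involves no unknown quantity. Let $N\le K^{1-\epsilon}$, let (6) hold with fixed $s$ and $L$, and let the noise be as in Corollary 1(i). Then (4) and Corollary 1(i) give

$$
\mathbb E\|\widehat{\mathbf b}_m-\mathbf b\|_\Gamma^2\sim(2\alpha+1)\,\sigma^2\,\frac NK .
$$

These results describe the least squares estimator, and we do not claim that it is minimax. They rely on observing frequencies of order $n$. We have not proved them for discretely sampled, non-periodic or non-Gaussian explanatory processes.

## 5. PROOFS

### 5.1. Preliminaries

Replacing $\mathbf b$ by $\Gamma^{1/2}\mathbf b$, we may assume that $\Gamma$ is the identity. Spaces and operators are complexified when Fourier bases are used. We can write

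$$
X_{i,j}=\sum_d\sqrt{\lambda_d}\,\xi_{i,j,d}\,e_d,\qquad \xi_{i,j,-d}=\overline{\xi_{i,j,d}} .
$$

The variables with $d\ge0$ are independent standard Gaussian, real for $d=0$ and complex otherwise. The whole family is orthonormal. Note that $c(1+|d|)^{-a}\le\lambda_d\le C(1+|d|)^{-a}$.

Let $\mathbb H=(\mathbb L^2)^N$, with orthonormal basis $e_{i,k}$ (the function $e_k$ in coordinate $i$). Let $\mathbb X(t)$ be the $N\times K$ matrix $(X_{i,j}(t))$, with columns $X_{\cdot j}$. Define $A_j:S_m\to\mathbb H$ by $A_jh=X_{\cdot j}h$, that is,

$$
A_je_l=\sum_{i,d}\sqrt{\lambda_d}\,\xi_{i,j,d}\,e_{i,d+l}.
$$

The indices $l,l'$ always range over $\{-M,\dots,M\}$. For operators which are diagonal in the Fourier bases, with entries not depending on $i$,

$$
\mathbb E[A_j\,\mathrm{diag}(\theta_l)A_j^*]=\mathrm{diag}\Big(\sum_l\lambda_{k-l}\theta_l\Big)_k,\qquad \mathbb E[A_j^*\,\mathrm{diag}(f_k)A_j]=\mathrm{diag}\Big(N\sum_d\lambda_df_{d+l}\Big)_l . \tag{7}
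$$

Let $\mathbf A=(A_1,\dots,A_K)$, with pseudo-inverse $\mathbf A^+$. The smallest eigenvalue of $\mathbf A^*\mathbf A$ is $N\varrho_m$. When it is positive,

$$
\widehat{\mathbf b}_m-\mathbf b_m=\mathbf A^+\eta+\mathbf A^+\mathbb X(\mathbf b-\mathbf b_m),\qquad \|\mathbf A^+\mathbb X(\mathbf b-\mathbf b_m)\|^2\le\varrho_m^{-1}\|\mathbf b-\mathbf b_m\|_N^2 . \tag{8}
$$

The law of $\mathbb X$ is invariant under time shifts and under left multiplication by orthogonal matrices, and $S_m$ is shift invariant. Hence the expectation of a function of $\mathbf A\mathbf A^*$, or of $\sum_{j\ge2}A_jA_j^*$, is diagonal in $(e_{i,k})$, with entries depending only on $k$.

We use two published inequalities.

**Sample covariance inequality** (Koltchinskii and Lounici (2017), [11]). Let $\widehat\Sigma$ be the empirical second moment operator of $K$ i.i.d. centered Gaussian vectors in a separable Hilbert space, with covariance $\Sigma\preceq I$. For $x\ge1$, with probability at least $1-e^{-x}$,

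$$
\|\widehat\Sigma-\Sigma\|_{\rm op}\le C\Big(\sqrt{(\mathrm{Tr}\,\Sigma+x)/K}+(\mathrm{Tr}\,\Sigma+x)/K\Big). \tag{9}
$$

**Noncommutative Khintchine inequality** (due to Lust-Piquard; see Pisier (2003), [16], Section 9.8). If $W$ is a Gaussian or Rademacher series of operators and $p\ge1$, then

$$
\mathbb E\,\mathrm{Tr}(W^*W)^p\le(Cp)^p\max\{\mathrm{Tr}(\mathbb EW^*W)^p,\mathrm{Tr}(\mathbb EWW^*)^p\}.
$$

Suppose that the domain of $W$ has dimension $d_0$, and let $\mathsf v(W)=\|\mathbb EW^*W\|_{\rm op}\vee\|\mathbb EWW^*\|_{\rm op}$. Both traces on the right are at most $d_0\mathsf v(W)^p$. Using the exponent $p+\log d_0$, we get

$$
\big\|\,\|W\|_{\rm op}^2\big\|_p\le C(p+\log d_0)\,\mathsf v(W). \tag{10}
$$

### 5.2. Proof of Proposition 1

Fix an integer $J\ge4m$ and a set of integers $\mathcal F\subset[J/2,3J]$. Let $\mathbb X^{\mathcal F}$ be the part of $\mathbb X$ with frequencies in $\mathcal F$, and let $\lambda(\mathcal F)=\sum_{d\in\mathcal F}\lambda_d$. Let $T^{\mathcal F}$ be the convolution of $(\mathbb X^{\mathcal F})^*\mathbb X^{\mathcal F}$ with the Dirichlet kernel $\sum_{|k|\le2M}e_k$. For $\mathbf h\in S_m^K$, the entries of $\mathbf h\mathbf h^*$ have degree at most $2M$, so

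$$
\|\mathbb X^{\mathcal F}\mathbf h\|^2=\int_0^1\mathbf h(t)^*T^{\mathcal F}(t)\mathbf h(t)\,dt .
$$

Fix $t$ and a unit vector $v\in\mathbb C^K$. Then $v^*T^{\mathcal F}(t)v$ is a Hermitian form in the independent standard complex Gaussian variables $\sum_j\xi_{i,j,d}v_j$, and its mean is $N\lambda(\mathcal F)$. Its matrix has $N$ diagonal blocks, with entries of modulus $\sqrt{\lambda_d\lambda_{d'}}\,\mathbf 1_{|d-d'|\le2M}$. Its operator norm is thus at most $CmJ^{-a}$, and its squared Hilbert–Schmidt norm is at most $CNmJ^{1-2a}$. By Bernstein's inequality, for $0<\epsilon\le1$, a deviation larger than $\epsilon NJ^{1-a}/4$ has probability at most $2e^{-c\epsilon^2NJ/m}$.

Take a $1/4$-net of the unit sphere, with at most $9^{2K}$ points, and a regular grid of $7m$ times. Passing from the net to the sphere costs a factor $2$. Passing from the grid to the circle also costs a factor $2$, because $T^{\mathcal F}$ is a trigonometric polynomial of degree less than $m$. Therefore, outside an event of probability at most $14m\,9^{2K}e^{-c\epsilon^2NJ/m}$,

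$$
\big|\,\|\mathbb X^{\mathcal F}\mathbf h\|^2-N\lambda(\mathcal F)\big|\le\epsilon NJ^{1-a}\quad\text{for all unit }\mathbf h\in S_m^K. \tag{11}
$$

Apply this to $\mathcal F_1=(J+M,2J-M]$ and $\mathcal F_2=(J-M,2J+M]\setminus\mathcal F_1$. Fix a constant $\epsilon$ such that $\lambda(\mathcal F_1)\ge9\epsilon J^{1-a}$. If $J\ge C_1m$, we also have $\lambda(\mathcal F_2)\le CmJ^{-a}\le\epsilon J^{1-a}$.

Let $\Pi$ be the projection on the frequencies in $(J,2J]$. Then $\Pi\mathbb X\mathbf h=\mathbb X^{\mathcal F_1}\mathbf h+\Pi\mathbb X^{\mathcal F_2}\mathbf h$. By (11), for unit $\mathbf h$,

$$
\|\mathbb X\mathbf h\|\ge(\sqrt{8\epsilon}-\sqrt{2\epsilon})\sqrt{NJ^{1-a}},
$$

so that $\varrho_m\ge2\epsilon J^{-2\alpha}$. The choice $J=\lceil C_2u\bar n\rceil$, with $C_2$ large, gives the tail bound. The moment bounds follow by integration in $u$.

Now let $K\ge4N$ and $J=\lfloor(n-2)/4\rfloor$, and let $\Pi'$ be the projection on the frequencies $|k|\le J$. The rank of $\Pi'$ is $N(2J+1)\le Km/2$, so $\ker(\Pi'\mathbf A)$ has dimension at least $Km/2$. Taking the trace of $\mathbf A^*\mathbf A$ on this kernel gives $N\varrho_mKm/2\le\|(I-\Pi')\mathbf A\|_{\rm HS}^2$. Since $J+1-M>n/8$, the right-hand side has expectation

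$$
NK\sum_{|k|>J}\ell_k\le NKm\sum_{|d|>n/8}\lambda_d\le CNKm\,n^{-2\alpha}.\qquad\square
$$

### 5.3. Proof of Theorem 1

The main step is a lower bound on $\mathbf A\mathbf A^*$.

**Lemma 1.** *Let $z_*=Nn^{-2\alpha}=Kmn^{-a}$. There are constants $c,c_1$ such that, if $K\ge N/c_1$, then with probability at least $1-me^{-c_1K}$,*

$$
\mathbf A\mathbf A^*+z_*I\succeq cK\,\mathrm{diag}(1/w_k). \tag{12}
$$

*Proof.* We localize at the time scale $1/m$, where the $K$ covariates can be treated as an i.i.d. sample.

*Local effective dimension.* Fix an integer $\nu>\alpha$. Let $q=\lfloor c_1K/N\rfloor\ge1$, with $c_1$ chosen below, and let $\delta=1/(mq)$. Let $\omega(t)=(1+m|t|)^{-2\nu-1}$ on $[-1/2,1/2]$, extended periodically.

Write $X=X_{1,1}$. Let $P_u$ be the Taylor polynomial of degree $\nu-1$, at the point $u$, of the part of $X$ with frequencies $|d|\le1/\delta$. The $\nu$-th derivative of this part has variance at most $C\delta^{2\alpha-2\nu}$. The remaining part has variance at most $C\delta^{2\alpha}$. Thus

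$$
\mathbb E|X(t)-P_u(t)|^2\le C\delta^{2\alpha}(1+|t-u|/\delta)^{2\nu}.
$$

Consider the centers $u_p=p/(m(q-|p|))$, $|p|<q$. To $t\ge0$ we attach the center $u(t)=u_p$ with $p=\lfloor q\,mt/(1+mt)\rfloor$, and we proceed symmetrically for $t<0$. The mean value theorem for $x\mapsto x/(1-x)$ gives $|t-u(t)|\le\delta(1+m|t|)^2$. Hence

$$
\mathbb E\int_{-1/2}^{1/2}\omega(t)^2|X(t)-P_{u(t)}(t)|^2dt\le C\delta^{2\alpha}/m=Cq\delta^a .
$$

The function $t\mapsto\omega(t)P_{u(t)}(t)$ lies in a deterministic space of dimension at most $2\nu q$.

Let $\Sigma$ be the covariance of $\omega X_{\cdot1}$ in $\mathbb H$. Bound $\Sigma(\Sigma+\delta^a)^{-1}$ by $I$ on the $N$ copies of this space, and by $\delta^{-a}\Sigma$ on their orthogonal complement. This gives

$$
\mathrm{Tr}\,\Sigma(\Sigma+\delta^a)^{-1}\le CNq\le Cc_1K .
$$

Apply (9) to the vectors $(\Sigma+\delta^a)^{-1/2}\omega X_{\cdot j}$, with $x=c_1K$ and $c_1$ small enough for the right-hand side to be at most $1/2$. With probability at least $1-e^{-c_1K}$, the empirical second moment of the $\omega X_{\cdot j}$ is then at least $(\Sigma-\delta^a)/2$.

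Let $\Lambda$ be the covariance of $X_{\cdot1}$. By stationarity and a union bound, with probability at least $1-me^{-c_1K}$, for all $t\in\{0,1/m,\dots,(m-1)/m\}$ and all real $g\in\mathbb H$,

$$
\sum_{j=1}^K\langle X_{\cdot j},g\rangle^2\ge\frac K2\langle\Lambda g,g\rangle-\frac K2\delta^a\,\|g/\omega(\cdot-t)\|^2 . \tag{13}
$$

*Recombination.* Fix a smooth even function $\chi$ with $\mathbf 1_{[-1/4,1/4]}\le\chi\le\mathbf 1_{(-1/2,1/2)}$, and let $\mathcal V=\sum_l\chi(l/m)e_l\in S_m$. By Poisson summation, $|\mathcal V(t)|\le Cm(1+m|t|)^{-2\nu-2}$ on $[-1/2,1/2]$.

For real $f\in\mathbb H$, take $g=\mathcal V(t-\cdot)f$ in (13) and average over the $m$ values of $t$. We have $\langle X_{\cdot j},g\rangle=(\mathcal V*X_{\cdot j}^Tf)(t)$. The average of its square over the grid equals its squared $\mathbb L^2$-norm, which is at most $\|A_j^*f\|^2$. Taking the expectation of this squared norm shows that the average of $\langle\Lambda g,g\rangle$ is at least

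$$
\sum_{i,k}\tilde\ell_k|\widehat f_i(k)|^2,\qquad\text{where }\tilde\ell_k=\sum_{|l|\le m/4}\lambda_{k-l}.
$$

Finally, the grid average of $(\mathcal V/\omega)^2(\cdot-t)$ is bounded by $Cm$. Since $\delta\le C/n$, we obtain

$$
\|\mathbf A^*f\|^2+Cz_*\|f\|^2\ge\frac K2\sum_{i,k}\tilde\ell_k|\widehat f_i(k)|^2 .
$$

It follows that $\mathbf A\mathbf A^*+z_*I\succeq cK\,\mathrm{diag}(\tilde\ell_k+mn^{-a})$. Now $\tilde\ell_k\ge\lambda_0$ for $|k|\le m/4$, and $\tilde\ell_k\ge cm|k|^{-a}$ otherwise. This proves (12). $\square$

Let $\Omega$ be the event (12), and let $\Xi_0=1+n^{-2\alpha}/\varrho_m$. As $\bar n\le2n$, Proposition 1 gives $\|\Xi_0\|_4\le C$. The nonzero eigenvalues of $\mathbf A\mathbf A^*$ are at least $N\varrho_m$. Hence, on $\Omega$,

$$
\|\mathbf A^+\eta\|^2\le\Xi_0\,\langle(\mathbf A\mathbf A^*+z_*)^{-1}\eta,\eta\rangle\le\frac{C\,\Xi_0}K\sum_i\|\eta_i\|_w^2 .
$$

On $\Omega^c$, we use $w_k\ge1/4$ and $K/N\le n$ to write

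$$
\|\mathbf A^+\eta\|^2\le\frac{\|\eta\|^2}{N\varrho_m}\le\frac{4n^a\,\Xi_0}K\sum_i\|\eta_i\|_w^2 .
$$

By (8) and Pythagoras' theorem, (3) holds with $\Xi=C\,\Xi_0(1+n^a\mathbf 1_{\Omega^c})$. For $C_0$ large, $n^{4a}\,\mathbb P(\Omega^c)\le(Km)^{4a}me^{-c_1K}\le C$. The Cauchy–Schwarz inequality gives $\mathbb E\,\Xi^2\le C$. $\square$

### 5.4. Proof of Theorem 2

Under $(\mathcal A_\eta)$, the two terms in (8) are orthogonal in expectation. This gives the decomposition, with $V_m=\mathbb E\|\mathbf A^+\eta\|^2$. Inequality (4) follows from (8), Proposition 1 and the Gaussian bound $\mathbb E\|\mathbf h\|_N^4\le3\|\mathbf h\|_\Gamma^4$.

Since $\mathbb E(\mathbf A\mathbf A^*)^+$ is diagonal, $V_m=N\sum_k\mu_k\,\mathbb E\|\mathbf A^+e_{1,k}\|^2$. So (5) will follow if we prove that, uniformly in $k\in\mathbb Z$,

$$
\mathbb E\|\mathbf A^+e_{1,k}\|^2\sim a\,v_k,\qquad v_k=\frac{\ell_k}{K(\ell_k+\kappa)^2}. \tag{14}
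$$

We use a block version of the classical leave-one-out method for resolvents, see Bai and Silverstein (2010), [2]. We start with a deterministic lemma.

**Lemma 2.** *Let $[d]=m\wedge(1+|d|)$. Then $\lambda_d\le C\ell_{d+l}/[d]$ for all $d$ and $l$. Moreover, if $J/(m\log(2m))\to\infty$, then, uniformly in $l$,*

$$
\psi_l(J):=\sum_d\frac{\lambda_d}{\ell_{d+l}+c_XmJ^{-a}}\sim I_a\frac Jm .
$$

*Proof.* The number $\ell_{d+l}$ is the sum of $\lambda$ over an interval of $m$ integers containing $d$. At least $[d]$ of these integers have modulus at most $2|d|$. This gives the first claim.

Consequently, the terms of $\psi_l(J)$ with $|d|\le\sqrt{Jm}$ contribute $O(\log(2m)+\sqrt{J/m})=o(J/m)$. For the other terms, $\lambda_d\sim c_X|d|^{-a}$ and $\ell_{d+l}\sim c_Xm|d|^{-a}$ uniformly. These terms are equivalent to $m^{-1}(1+|d/J|^a)^{-1}$, and we conclude by comparison with an integral. $\square$

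Let $\gamma=K/N$ and $\mathcal L=\log(Km)$. Fix $x>0$ and set $z=xK\kappa$. In Steps 1 to 4, constants may depend on $x$.

We write $U\prec u$ if there is a $C$ such that, for each fixed $p$, $\|U\|_p\le\mathcal L^Cu$ for all large $K$, uniformly in $k$ and $l$. By Hölder's inequality, such bounds can be multiplied. By $(\mathcal A_m)$, a deterministic quantity which is $\prec\gamma^{-1/2}$ tends to zero.

**Step 1. An a priori bound.** Let $J_1=n/\mathcal L^5$ and $z_1=c_XKmJ_1^{-a}$, so that $1\le z_1/z\prec1$ for large $K$. Define

$$
D=\mathrm{diag}(D_k),\qquad D_k=(K\ell_k+z_1)^{-1/2},\qquad W_j=DA_j .
$$

By (7) and Lemma 2,

$$
\mathbb EW_jW_j^*\preceq\frac1K,\qquad \mathbb EW_j^*W_j=\mathrm{diag}\Big(\frac{\psi_l(J_1)}\gamma\Big)\preceq\frac C{\mathcal L^5},\qquad \lambda_dD_{d+l}^2\le\frac C{K[d]}. \tag{15}
$$

Let $T=\sum_{j\ge2}W_jW_j^*$ and $R=(T+zD^2)^{-1}$. We claim that

$$
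\|R\|_{\rm op}\prec1. \tag{16}
$$

We follow the argument of Rudelson (1999), [18]. Let $p=\mathcal L^2$ and $\Delta=\|\,\|T-\mathbb ET\|_{\rm op}\|_p$. Symmetrize, and apply (10) conditionally on the $W_j$, whose ranges span a space of dimension at most $Km$. Since $\sum_{j\ge2}(W_jW_j^*)^2\preceq\max_j\|W_j\|_{\rm op}^2\,T$ and $\mathbb ET\preceq I$, we get

$$
\Delta\le C\sqrt p\,\big\|\max_j\|W_j\|_{\rm op}^2\big\|_p^{1/2}(1+\Delta)^{1/2}\le Cp\,\mathcal L^{-5/2}(1+\Delta)^{1/2}.
$$

The second inequality uses (10), (15) and $K^{1/p}\le C$. So $\Delta\to0$, and Markov's inequality gives $\|T-\mathbb ET\|_{\rm op}\le1/4$ with probability at least $1-e^{-\mathcal L^2}$.

We have $\mathbb ET+z_1D^2\succeq1-1/K$. On the above event, it follows that $T+zD^2\succeq(z/z_1)(T+z_1D^2)\succeq z/(2z_1)$. On its complement, $\|R\|_{\rm op}\le(K+z_1)/z\le e^{C\mathcal L}$. This proves (16).

**Step 2. Concentration of one block.** Write $A=A_1$ and $W=W_1$, and set

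$$
G=(\mathbf A\mathbf A^*+z)^{-1},\qquad G_-=\Big(\sum_{j\ge2}A_jA_j^*+z\Big)^{-1}=DRD,\qquad B=A^*G_-A=W^*RW .
$$

Denote by $q_k$ and $q_k^-$ the diagonal entries of $z\,\mathbb EG$ and $z\,\mathbb EG_-$. By (7),

$$
\mathbb EB=\mathrm{diag}(\phi_l),\qquad\phi_l=\frac Nz\sum_d\lambda_d\,q^-_{d+l}. \tag{17}
$$

Let $\theta_l=1/(1+\phi_l)$ and $\Theta=\mathrm{diag}(\theta_l)$. By (10), (15) and (16), $\|B\|_{\rm op}\prec1$. Hence $\mathcal L^{-C}\le\theta_l\le1$.

Fix $k$, and let $e=e_{1,k}$ and

$$
y=\Theta A^*e=\sum_l\theta_l\sqrt{\lambda_{k-l}}\;\overline{\xi_{1,1,k-l}}\;e_l .
$$

Then $\|y\|\prec\sqrt{\ell_k}$. We claim that

$$
\mathbb E\|(B-\mathbb EB)y\|^2\prec\ell_k/\gamma. \tag{18}
$$

We first remove the dependence between $B$ and $y$. Let

$$
\mathcal F=\{d:\ |d|<m\ \text{ or }\ |d-k|\le M\ \text{ or }\ |d+k|\le M\}.
$$

Split $W=W^\flat+W^\sharp$, where $W^\flat$ contains the variables $\xi_{i,1,d}$ with $d\in\mathcal F$. Since $\mathcal F$ is symmetric, $W^\sharp$, $R$ and $y$ are independent.

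As $\sum_{d\in\mathcal F}1/[d]\le C\mathcal L$, (15) gives $\mathsf v(W^\flat)\le C\mathcal L/\gamma$. Hence $B^\sharp=W^{\sharp*}RW^\sharp$ satisfies $\|B-B^\sharp\|_{\rm op}\prec\gamma^{-1/2}$, and we may replace $B$ by $B^\sharp$ in (18). The coordinates of $y$ are uncorrelated, so it is enough to prove that

$$
\mathbb E\|(B^\sharp-\mathbb EB^\sharp)e_l\|^2\prec1/\gamma\quad\text{for each }l. \tag{19}
$$

*Fluctuation given $R$.* Write $W^\sharp=\sum_rg_rE_r$, with i.i.d. real standard Gaussian variables $g_r$. Then

$$
(B^\sharp-\mathbb E[B^\sharp|R])e_l=\sum_{r,r'}(g_rg_{r'}-\mathbf 1_{r=r'})E_r^*RE_{r'}e_l .
$$

By (15), its conditional second moment is at most

$$
2\sum_{r,r'}\|E_r^*RE_{r'}e_l\|^2\le2\Big\|\sum_rE_rE_r^*\Big\|_{\rm op}\|R\|_{\rm op}^2\sum_{r'}\|E_{r'}e_l\|^2\le\frac{C\|R\|_{\rm op}^2}K .
$$

*Fluctuation due to $R$.* We have $\mathbb E[B^\sharp|R]e_l=\mathcal T(R)$, where the linear map $\mathcal T$ has coordinates

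$$
\mathcal T(U)_{l'}=\sum_{i}\sum_{d\notin\mathcal F}\lambda_dD_{d+l}D_{d+l'}\langle Ue_{i,d+l},e_{i,d+l'}\rangle .
$$

Different triples $(l',i,d)$ involve different entries of $U$, and $[d]=m$ outside $\mathcal F$. So the Cauchy–Schwarz inequality and (15) give

$$
\|\mathcal T(U)\|^2\le\frac C{Km}\|U\|_{\rm HS}^2 .
$$

View $\mathcal T(R)$ as a function of $\mathbf W=(W_2,\dots,W_K)$. Its differential is the real-linear map

$$
\mathcal U:\ \mathbf W'\mapsto-\mathcal T\big(R(\mathbf W'\mathbf W^*+\mathbf W\mathbf W'^*)R\big).
$$

Its real rank is at most $2m$. Since $\|\mathbf W^*R\|_{\rm op}^2\le\|R\|_{\rm op}$, its norm on Hilbert–Schmidt operators satisfies $\|\mathcal U\|_{\rm op}^2\le C\|R\|_{\rm op}^3/(Km)$.

By the Gaussian Poincaré inequality, $\mathbb E\|\mathcal T(R)-\mathbb E\mathcal T(R)\|^2\le\mathbb E\|\mathcal U(\mathbf W')\|^2$, where $\mathbf W'$ is now an independent copy of $\mathbf W$. We have

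$$
\|\mathbf W'\|_{\rm HS}^2=\sum_{i,\,j\ge2,\,d}|\xi'_{i,j,d}|^2\sum_{l'}\lambda_dD_{d+l'}^2,\qquad\sum_{l'}\lambda_dD_{d+l'}^2\le\frac{Cm}{K[d]} .
$$

The part of $\mathbf W'$ with $|d|<m$ therefore has expected squared Hilbert–Schmidt norm at most $CNm\mathcal L$. The part with $|d|\ge m$ is a Gaussian vector of the Hilbert–Schmidt space, with covariance at most $C/K$. Using the rank of $\mathcal U$ for this second part, we get

$$
\mathbb E\|\mathcal U(\mathbf W')\|^2\le C\,\frac{\mathbb E\|R\|_{\rm op}^3}{Km}\Big(Nm\mathcal L+\frac mK\Big)\prec\frac1\gamma .
$$

This proves (19), and thus (18).

**Step 3. A self-consistent equation.** The resolvent identity gives $GA(I+B)=G_-A$. It follows that

$$
GA=G_-A\Theta-GA(B-\mathbb EB)\Theta .
$$

By exchangeability of the blocks, $1-q_k=K\,\mathbb E\langle GAA^*e,e\rangle$. Using (7) and the independence of $A$ and $G_-$, we obtain

$$
1-q_k=u_kq_k^--K\,\mathbb E\langle(B-\mathbb EB)y,A^*Ge\rangle,\qquad u_k=\frac Kz\sum_l\lambda_{k-l}\theta_l .
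$$

Exchangeability and Jensen's inequality also give

$$
K\,\mathbb E\|A^*Ge\|^2=\mathbb E\langle(G-zG^2)e,e\rangle\le q_k(1-q_k)/z .
$$

Combining this with (18) and $K\ell_k/z\prec u_k$, we find

$$
(1-q_k-u_kq_k^-)^2\prec u_kq_k(1-q_k)/\gamma. \tag{20}
$$

Next, $0\preceq G_--G\preceq G_-AA^*G_-$, and Jensen's inequality gives $q_k\ge z/(K\ell_k+z)\ge zD_k^2$. Thus, by (15) and (16),

$$
0\le q_k^--q_k\le z\,\mathbb E\|W^*RDe\|^2\prec zD_k^2/K\le q_k/K .
$$

So (20) implies that $t_k=(1-q_k)/(u_kq_k)$ satisfies $|t_k-1|\le o(1)(1+\sqrt{t_k})$. We conclude that, uniformly in $k$,

$$
\frac{1-q_k}{q_k}\sim u_k,\qquad q_k^-\sim q_k\sim\frac1{1+u_k}. \tag{21}
$$

**Step 4. Solution of the equation.** For $\theta\in[\mathcal L^{-C},1]$, Lemma 2 gives, uniformly in $\theta$ and $l$,

$$
\theta\,\frac Nz\sum_d\frac{\lambda_d}{1+K\theta\ell_{d+l}/z}=\frac1\gamma\,\psi_l\Big((\theta/x)^{1/a}\frac n{I_a}\Big)\sim(\theta/x)^{1/a}.
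$$

Let $\underline\theta=\min_l\theta_l$ and $\overline\theta=\max_l\theta_l$, so that $K\underline\theta\ell_k/z\le u_k\le K\overline\theta\ell_k/z$. Write the identity $1=\theta_l+\theta_l\phi_l$ at a minimizing index and at a maximizing index. With (17) and (21), this gives

$$
\overline\theta+(1+o(1))(\overline\theta/x)^{1/a}\le1\le\underline\theta+(1+o(1))(\underline\theta/x)^{1/a}.
$$

Both $\underline\theta$ and $\overline\theta$ therefore converge to the unique root $\theta(x)$ of $\theta+(\theta/x)^{1/a}=1$.

Let $\rho(x)=x/\theta(x)=(1-\theta(x))^{-a}$. Then $\rho(x)>1$, and $\rho(x)=1+ax+o(x)$ as $x\to0$. Writing $q_k(z)$ to show the dependence on $z$, (21) becomes

$$
\frac{q_k(z)}{1-q_k(z)}=(\rho(x)+o(1))\,\frac\kappa{\ell_k},\qquad\text{uniformly in }k. \tag{22}
$$

**Step 5. Return to least squares.** Constants no longer depend on $x$. Let $\mathfrak m$ be the spectral measure of $\mathbf A\mathbf A^*$ at $e$. Then

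$$
\Delta_k:=\frac{q_k(2z)-q_k(z)}z=\mathbb E\int\frac{\zeta\,\mathfrak m(d\zeta)}{(\zeta+z)(\zeta+2z)},\qquad\|\mathbf A^+e\|^2=\int_{\zeta>0}\frac{\mathfrak m(d\zeta)}\zeta .
$$

Apply (22) at $x$ and $2x$. With $\rho_j=\rho(jx)+o(1)$ uniformly in $k$,

$$
\frac{\Delta_k}{v_k}=\frac{\rho_2-\rho_1}x\cdot\frac{(\ell_k+\kappa)^2}{(\ell_k+\rho_1\kappa)(\ell_k+\rho_2\kappa)} .
$$

The last factor lies between $1/(\rho_1\rho_2)$ and $1$. Hence

$$
\lim_{x\to0}\ \limsup_{K\to\infty}\ \sup_k\,|\Delta_k/v_k-a|=0. \tag{23}
$$

We have $K\kappa=c_XI_a^aNn^{-2\alpha}$ and $\bar n\sim n$. By Proposition 1, the event $\Omega'=\{N\varrho_m\ge cK\kappa\}$ has probability at least $1-e^{-K}$. On $\Omega'$, every positive $\zeta$ in the support of $\mathfrak m$ satisfies $z/\zeta\le Cx$. Therefore

$$
\Delta_k\le\mathbb E\|\mathbf A^+e\|^2\le(1+Cx)^2\Delta_k+\mathbb E\big[\|\mathbf A^*e\|^2(N\varrho_m)^{-2}\mathbf 1_{\Omega'^c}\big].
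$$

By Hölder's inequality and Proposition 1, the last term is at most

$$
CK\ell_k(K\kappa)^{-2}e^{-K/2}\le Cv_k(Km)^{2a}e^{-K/2}=o(v_k).
$$

Letting $K\to\infty$ and then $x\to0$, (23) yields (14). $\square$

### 5.5. Proof of Corollary 1

Note that $\kappa\to0$. For $|k|\le M$ we have $\lambda_0\le\ell_k\le1$, and $\ell_k\to1$ for each fixed $k$. By dominated convergence, these frequencies contribute $(1+o(1))a\sigma^2N/K$ to (5). For $|k|>M$ we have $\ell_k\ge cm|k|^{-a}$, so

$$
\frac NK\,\frac{\ell_k}{(\ell_k+\kappa)^2}\le C\,\frac{(|k|\wedge n)^a}n . \tag{24}
$$

For $2\beta\le a$, the right-hand side is at most $C|k|^{2\beta}n^{-2(\beta-\alpha)}$. This proves (i).

For (ii), let $\delta=2(\alpha-\beta)>-1$ and $J=n/I_a$. By (24), the frequencies $M<|k|\le\sqrt{mn}$ contribute $O(n^{-1}(mn)^{(1+\delta)/2})=o(n^\delta)$. For larger frequencies, $\ell_k\sim c_Xm|k|^{-a}$ uniformly. Their contribution is thus equivalent to

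$$
\frac{a\,c_\eta}{c_X\,n}\,J^{1+\delta}\int_{\mathbb R}\frac{|y|^\delta\,dy}{(1+|y|^a)^2}.
$$

The substitution $u=|y|^a$ gives a beta integral, with value $4\pi\beta/(a^2\sin(2\pi\beta/a))$. Inserting the value of $I_a$ gives the result. $\square$

### 5.6. Proof of Proposition 2

Let $\mathbf h_m=\mathbf A^+\eta$. Then $\mathbb X\mathbf h_m$ is the orthogonal projection of $\eta$ on $\mathbb XS_m^K$. These spaces increase with $m$, and the orthogonal complement of their union is $\{f:\mathbb X^Tf=0\text{ a.e.}\}$. Hence $\mathbb X\mathbf h_m$ converges a.s. in $\mathbb H$ to $t\mapsto\mathbb X(t)\mathbb X(t)^+\eta(t)$.

Now $\|\mathbf h_m(t)\|\ge\|\mathbb X(t)^+\mathbb X(t)\mathbf h_m(t)\|$, and the right-hand side converges in measure to $\|\mathbb X(t)^+\eta(t)\|$. Fatou's lemma and $(\mathcal A_\eta)$ give

$$
\liminf_mV_m\ge\sigma^2\,\mathbb E\|\mathbb X(0)^+\|_{\rm HS}^2 .
$$

The matrix $\mathbb X(0)$ has i.i.d. standard Gaussian entries. The last expectation is thus the mean trace of an inverse Wishart matrix, which equals $(N\wedge K)/(|K-N|-1)_+$. $\square$

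### 5.7. Proof of Corollary 2

Take expectations in (3), using the Cauchy–Schwarz inequality and the bound $w_k\le1+|k|^{2\beta}n^{a-2\beta}/m$. We obtain

$$
\mathbb E\|\widehat{\mathbf b}_m-\mathbf b\|_\Gamma^2\le C\Big(L^2Kn^{2\alpha}m^{-2s}+L_\eta^2\frac NK+L_\eta^2\,n^{-2(\beta-\alpha)}\Big).
$$

Since $m\le n\le Km$ and $m\ge K^r$, both $Kn^{2\alpha}m^{-2s}$ and $n^{-2(\beta-\alpha)}$ are at most $1/K$. $\square$
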